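# Response Incentives without Counterfactual Unfairness: Graphical Criteria and a Tight Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Carey et al. state that a sensitive attribute has a response incentive exactly when all optimal policies are counterfactually unfair. We determine the limits of this equivalence in finite single-decision models. As stated it is false, and we give a sound and complete criterion for the graphs on which it fails. It becomes true under overlap, meaning that each value of the attribute has probability at least $\eta>0$ given its parents. Even then it is very unstable. Take a binary attribute, $k$ actions and $\eta\le1/5$, and suppose some optimal policy is $\epsilon$-fair. In the worst case, the fraction of individuals whose decision must depend on the attribute is

$$\Theta\left(\min\left\{1,\ \frac{\log k\,\log(1/\eta)}{\log(1/\epsilon)}\right\}\right).$$

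Finally, for fixed $k$ and $\eta\le1/12$, and attributes that need not be binary, we classify all graphs. The worst-case fraction is $O(\epsilon)$, $\Theta(\sqrt\epsilon)$ or $\Theta(1/\log(1/\epsilon))$, and d-separation tests tell which.

## 1 Introduction

Suppose an auditor finds that a decision system is optimal and also counterfactually fair. Could the designer then have made every individual's decision independent of the sensitive attribute, at no cost?

The two requirements differ. Counterfactual fairness (Kusner et al., 2017) compares *distributions* of decisions among people with the same observed features. A response incentive concerns *individuals*: it is present when every optimal policy would change someone's decision if their attribute were changed. Carey et al. (2020, Theorem 4), extending Everitt et al. (2021, Theorem 14), state that the difference disappears once we quantify over optimal policies. This is the theorem that connects their theory of incentives to fairness.

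No audit establishes exact fairness, so one would like a version of the theorem that tolerates error. We ask on which graphs the exact statement holds, and how strong an approximate statement can be.

**Overview of contributions.** After the setup (Section 2), we characterise the graphs on which the equivalence fails (Section 3). We then restore it under overlap and prove matching logarithmic bounds on its stability (Section 4). Next, we find the rate for each individual graph (Section 5). Sections 6 and 7 discuss related work and limitations. The proofs are in the appendix.

**Running examples.** Both examples use the following graph. Here $A$ is a binary attribute, $C$ is a hidden background variable, $O$ is an observed score, and $D\in\{\pm1\}$ is the decision.

$$C\to A\to O\to D\to U,\qquad C\to O,\qquad O\to U. \tag{1}$$

**Example 1 (No overlap).** Let $C$ be a fair bit and $A=C$. The score has two independent private coins, $B\in\{\pm1\}$ and $N\in\{0,1\}$. Set $O=0$ if $N=0$ and $A=C$, and $O=B$ otherwise. Let $U=OD$.

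Consider the optimal policy that copies a nonzero score and otherwise tosses a coin. Changing $A$ leaves a nonzero score alone, and turns a zero score into a uniform sign. So the policy is counterfactually fair. However, under any optimal policy a person with $O=0$ gets a decision independent of $B$, and would have got $B$ had $A$ been different. Every optimal policy therefore responds to $A$ for a quarter of the population.

**Example 2 (Overlap).** Let $C$ be a uniform edge of the path $-n,\dots,n$, and let $O$ be its endpoint of parity $A$. Given $C$, the attribute selects the endpoint nearer to zero with probability $3/4$. The utility is $D\operatorname{sign}(O)$ if $|O|=n$, and zero otherwise.

Given a score with $0<|O|<n$, changing $A$ moves it outward with probability $3/4$ and inward with probability $1/4$. Hence the optimal policy with

$$\mathbb E[D\mid O]=\operatorname{sign}(O)\,\frac{1-3^{-|O|}}{1-3^{-n}}$$

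is exactly fair except at $\pm n$, where its error in total variation is $1/(3^n-1)$. Yet every optimal policy must switch decisions along one of the $2n$ edges. For $n=10$, the unfairness is below $0.002\%$ at every score, while at least $5\%$ of decisions must respond to $A$.

## 2 Setup

### 2.1 Structural causal influence models

A single-decision *causal influence diagram* (CID) $\mathcal G$ is a DAG with structure nodes, one decision $D$, and childless utility nodes. A compatible *model* $\mathcal M$ makes each node $V\ne D$ a function of its parents and an exogenous variable $\mathcal E^V$. The exogenous variables are independent and have full support. All domains are finite.

The parents $\mathbf X$ of $D$ are the *observations*, and their value is the *context*. A policy chooses one of $k$ actions from the context and private noise $\mathcal E^D$, giving a kernel $\pi(d\mid\mathbf x)$. We allow any finite private noise. Nothing depends on this convention, since our upper bounds produce deterministic policies and our examples can include the noise they need. A policy is *optimal* if it maximises the expected sum of the utilities.

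Every node counts as its own descendant. An observation $O$ is *requisite* if it is d-connected to a utility descendant of $D$ given $(\mathbf X\cup\{D\})\setminus\{O\}$.

Let $S(\mathbf x)$ be the set of best actions in a context of positive probability. A policy is optimal exactly when it is supported on these sets. The set $S(\mathbf x)$ depends only on the requisite observations (Lauritzen and Nilsson, 2001; Carey et al., 2020, appendix).

The sensitive attribute $A$ is a structure node with $q\ge2$ values that does not descend from $D$. We write $V_a$ for the value of $V$ under $\mathrm{do}(A=a)$. Our criteria use the following objects.

- $\mathbf Y$ is the set of observations that are proper descendants of $A$.
- $\mathbf Z$ is the set of observations that are not descendants of $A$.
- $\mathbf T$ is the set of *payoff nodes*. These are the non-descendants of $D$ with a child, other than $D$, on a directed path from $D$ to a utility node.
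- $\mathcal G^\circ$ is the subgraph on the non-descendants of $D$, with the edges out of $A$ deleted.

A policy's expected utility is determined by the joint law of $(\mathbf T,D)$. In d-separation statements, a node in the conditioning set is separated from everything, and any other node is connected to itself.

### 2.2 Measuring unfairness and responsiveness

**Definition 1.** For a policy $\pi$, let

$$\Delta=\max_a \mathrm{TV}\big(P(D_a\mid\mathbf X,A),\,P(D\mid\mathbf X,A)\big),$$

where TV is total variation distance, and let

$$\operatorname{unf}(\pi)=\mathbb E\Delta,\qquad \operatorname{resp}(\pi)=P(D_a\ne D\text{ for some }a).$$

The policy is *$\epsilon$-fair* if $\operatorname{unf}(\pi)\le\epsilon$. Let $F(\mathcal M)$ and $R(\mathcal M)$ be the minima of $\operatorname{unf}$ and $\operatorname{resp}$ over optimal policies.

Thus $F>0$ says that all optimal policies are counterfactually unfair, and $R>0$ says that $A$ has a response incentive. The coupling inequality gives $F\le R$. The equivalence in question is the further claim that $F=0$ implies $R=0$.

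## 3 Exact fairness

Example 1 has $F=0$ and $R=1/4$, so the claim fails. The argument of Carey et al. shows that $P(D\mid\mathbf x)$ and $P(D_a\mid\mathbf x)$ have the same support under a fair policy, and then selects the least supported action. But the second support is a union over several counterfactual contexts, and their least actions may differ.

Some graphs exclude this failure. Let $\mathbf T^+=\mathbf T\cup\{A\}$ if $\mathbf T$ contains a descendant of $A$, and let $\mathbf T^+=\mathbf T$ otherwise.

**Theorem 1 (Equivalence criterion).** *A single-decision CID has a compatible model with $F=0<R$ if and only if $\mathbf Y\not\perp\mathbf T^+\mid\mathbf Z$ in $\mathcal G^\circ$. When such a model exists, two actions suffice.*

For soundness, we turn a fair optimal policy into one whose action is determined by $\mathbf Z$ and the potential responses of $\mathbf Y$. Under the separation, those responses add no information about the payoff. For completeness, we route a counterexample along any connecting path.

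The criterion is strictly narrower than that for a response incentive. The graph $A\to O\to D\to U\leftarrow A$ admits a response incentive on $A$, but the equivalence holds in all its models.

## 4 Approximate fairness

In Example 1, the attribute is determined by its parent. The usual positivity assumption of causal inference rules this out.

**Definition 2 (Overlap).** A model has *$\eta$-overlap* if the mechanism of $A$ gives each value probability at least $\eta>0$, for every assignment to its parents.

**Theorem 2 (Logarithmic bound).**

*(a) If a model has $\eta$-overlap and $F\le\epsilon$, where $0<\epsilon<1$, then*

$$R\le 4(q-1)\,\frac{\ln(2k)\,\ln(3/\eta)}{\ln(1/\epsilon)}.$$

*In particular, under overlap $F=0$ if and only if $R=0$.*

*(b) There is an absolute constant $c>0$ with the following property. For all $k\ge2$, $0<\eta\le1/5$ and $0<\epsilon\le1/2$, graph (1) has a model with binary $A$, $\eta$-overlap, at most $k$ actions and $U\in\{0,1\}$, in which:*

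- *some optimal policy has $\Delta\le\epsilon$ always, and*
- *every policy whose expected utility is $\rho$ below the optimum has*

$$\operatorname{resp}(\pi)\ge c\min\left\{1,\frac{\ln k\,\ln(1/\eta)}{\ln(1/\epsilon)}\right\}-\frac\rho\eta.$$

For a binary attribute, the bounds match in all three parameters. Part (b) also shows that the rate does not improve if fairness is required in every context, and that a small loss of utility does not remove the response. For fixed $\eta$, a number of actions polynomial in $1/\epsilon$ can force a constant fraction of decisions to respond.

The lower bound gives each individual a position in a graph and a *clock*. Changing the attribute moves the position by one random step. Because of confounding, it also tends to advance the clock. The policy simulates the walk until the clock expires, and outputs the colour of the vertex reached. Changing the attribute just performs the first step of this simulation, so the output distribution barely changes. Meanwhile, the graph is chosen so that every optimal colouring cuts many edges.

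## 5 Rates on a given graph

Fix $k$ and $\eta$. Let $\mu_{\mathcal G}(\epsilon)$ be the supremum of $R$ over models compatible with $\mathcal G$ that have $\eta$-overlap, at most $k$ actions, and $F\le\epsilon$. The attribute may have any number of values, although overlap forces $q\le1/\eta$.

**Theorem 3 (Rate criterion).** *Let $\mathcal G$ be a single-decision CID, and fix $k\ge2$ and $0<\eta\le1/12$. As $\epsilon\to0$:*

1. *If no node of $\mathbf Y$ is requisite, then $\mu_{\mathcal G}(\epsilon)=O(\epsilon)$. Indeed, $F\le R\le(q-1)F$ in every model with overlap.*
2. *If some node of $\mathbf Y$ is requisite and $\mathbf Y\perp A\mid\mathbf Z$ in $\mathcal G^\circ$, then $\mu_{\mathcal G}(\epsilon)=\Theta(\sqrt\epsilon)$.*
3. *Otherwise, $\mu_{\mathcal G}(\epsilon)=\Theta(1/\log(1/\epsilon))$.*

The separation in case 2 is the back-door condition (Pearl, 2009). It must hold for *all* observed descendants of $A$, including those that are not requisite, because any of them can carry the clock.

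For example, the grade predictor of Carey et al. falls under case 2 with respect to race. Add a postcode that is a child of race and shares a hidden parent with it. The postcode is useless for predicting grades once the high school is known. Still, letting the predictor observe it changes the rate from $\sqrt\epsilon$ to $1/\log(1/\epsilon)$. So deleting non-requisite information links, which preserves the graphical criterion for response incentives, does not preserve the rate.

## 6 Related work

**Incentives.** The framework and the equivalence studied here are due to Everitt et al. (2021) and Carey et al. (2020). Our counterexamples do not affect their graphical criterion for response incentives. Our constructions adapt their use of parities along active paths. Later work on materiality with several decisions (van Merwijk et al., 2022; Carey et al., 2024) asks whether an observation can have value, and does not compare $F$ with $R$.

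**Counterfactual fairness.** Fawkes and Evans (2023) show that distributional and almost-sure counterfactual invariance agree for deterministic predictors, and can differ for a given random variable. Our separations hold against every optimal policy, however its randomness is implemented. Nilforoshan et al. (2022) treat fairness of a randomised policy as a linear constraint, and give conditions under which it forces a constant policy. We share their view of a fair policy as an average of itself over counterfactual contexts. Russell et al. (2017) introduced a different approximate notion of counterfactual fairness.

**Rounding.** Lemma 3 is correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002). The power weights in Theorem 2 resemble the soft-max functions of Epasto et al. (2020). Using expansion to force a large cut follows the lower bounds for 0-extension of Calinescu et al. (2005). Lemma 4 is a standard step in completeness proofs for d-separation (Geiger et al., 1990).

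## 7 Discussion and conclusion

A response incentive implies unavoidable counterfactual unfairness if the model has overlap, or if its graph satisfies the separation in Theorem 1. Under overlap and confounding, however, a response incentive of size $R$ may force only $e^{-\Theta(1/R)}$ unfairness, for fixed $k$ and $\eta$. A very accurate fairness audit can therefore miss a substantial response incentive.

Some questions remain open. We have not determined the best dependence on $q$ in Theorem 2. The lower bounds in Theorem 3 use average unfairness, attributes with up to four values, and possibly small utility gaps. The classification may change if any of these is restricted. All our results concern a single decision and finite domains.

## A Proofs

### A.1 Preliminaries

The policy's noise is independent of $(\mathbf X,A,\mathbf X_a)$, so

$$P(D_a=d\mid\mathbf X,A)=\mathbb E[\pi(d\mid\mathbf X_a)\mid\mathbf X,A]. \tag{2}$$

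Write $V^*=(V_a)_{a}$ for a proper descendant $V$ of $A$, and $V^*=V$ for any other node.

**Lemma 1 (Splitting).** *The variables $V^*$, for $V$ in $\mathcal G^\circ$, satisfy every conditional independence given by d-separation in $\mathcal G^\circ$.*

*Proof.* Each $V^*$ is a function of $\mathcal E^V$ and the starred parents of $V$ other than $A$. So these variables form a structural causal model on $\mathcal G^\circ$. ∎

**Lemma 2 (Overlap).** *Under $\eta$-overlap, every possible value of $\mathbf X_a$ is a context of positive probability. If $\Phi\ge0$ does not depend on $\mathcal E^A$, then $\eta\,\mathbb E\Phi\le\mathbb E[\mathbf 1_{A=a}\Phi]$.*

*Proof.* Given all other exogenous variables, $\mathbf X_a$ and $\Phi$ are fixed, and $A=a$ has probability at least $\eta$. ∎

**Lemma 3 (Rounding).** *Assign a nonzero vector $h(\mathbf x)\in[0,\infty)^k$ to each context. There is a random deterministic policy $\varphi$ such that $\varphi(\mathbf x)\in\operatorname{supp}h(\mathbf x)$ and*

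$$P\big(\varphi(\mathbf x)\ne\varphi(\mathbf x')\big)\le\frac{\sum_d|h_d(\mathbf x)-h_d(\mathbf x')|}{\sum_d\max\{h_d(\mathbf x),h_d(\mathbf x')\}}.$$

*Proof.* Draw independent uniform points $(d,u)$ from $\operatorname{dom}(D)\times(0,\max h]$. Let $\varphi(\mathbf x)$ be the action of the first point with $u\le h_d(\mathbf x)$. Two contexts agree whenever the first point below the maximum of their vectors is also below the minimum. ∎

Given a node set $\mathbf K$, call a path *$\mathbf K$-open* if no interior non-collider lies in $\mathbf K$ and every collider has a descendant in $\mathbf K$.

**Lemma 4 (Trees).** *Let $p$ have the fewest colliders among $\mathbf K$-open paths with given endpoints. From each collider take a shortest directed path to $\mathbf K$, called its branch. The branches are pairwise disjoint and meet $p$ only at their own colliders.*

*Proof.* Suppose the branch from a collider $C$ first returns to $p$ at $V$. Replace the segment of $p$ between $C$ and $V$ by that part of the branch. The new path is open, and $C$ is no longer a collider. If $V$ has become a collider, the deleted segment left $V$ along an outgoing edge. By acyclicity that segment contained a further collider. In either case the number of colliders falls, a contradiction.

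If two branches meet, reroute $p$ through their first meeting point. This replaces at least two colliders by one, again a contradiction. ∎

The path and its branches form a tree. We call the last nodes of the branches its *tips*.

**Conventions for constructions.** A node with several roles carries a separate coordinate for each. Unused nodes are constant. Suppose a payoff node holds a number $v$. To *pay $vD$*, we copy $D$ along a directed path to the child named in the definition of $\mathbf T$, multiply there by $v$, and copy the product to a utility node.

**Sharing a value.** Suppose $\mathbf Y\not\perp W\mid\mathbf Z$ in $\mathcal G^\circ$. Take a $\mathbf Z$-open path from $\mathbf Y$ to $W$ with the fewest colliders. Keep the part that starts at its last node $Y$ in $\mathbf Y$, and form the tree of Lemma 4.

The branches consist of ancestors of $\mathbf Z$, so they contain no descendant of $A$. Nor is $A$ an interior node of the path, since it has no children in $\mathcal G^\circ$. Hence, apart from $Y$ and possibly $W$, only the tips are observed.

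Give the sources of the path independent uniform values $s^0,\dots,s^m\in\mathbb Z_r$, in order from $Y$. The $i$th collider takes the value $s^i-s^{i-1}$, and the other nodes copy their tree parent. Let $\zeta$ be the sum of the tips. Then $Y$ has access to $s^0$, and $W$ has access to $s^0+\zeta$. Each of these is uniform given the tips. If $Y$ is itself a source then $m=0$, since no collider descends from $A$.

### A.2 Equivalence criterion

*Proof of Theorem 1.*

**Soundness.** Assume the separation holds, and let $\pi$ be fair and optimal. By (2), for every exogenous setting $e$ and every $a$,

$$\operatorname{supp}\pi(\cdot\mid\mathbf X_a(e))\subseteq\operatorname{supp}\pi(\cdot\mid\mathbf X(e)).$$

Suppose $e$ and $e'$ agree on $(\mathbf Y^*,\mathbf Z)$. Then $\mathbf X(e')=\mathbf X_{A(e')}(e)$, and likewise with $e$ and $e'$ exchanged. So $\pi$ has the same support at $\mathbf X(e)$ and at $\mathbf X(e')$.

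Order the actions, and let $\varphi(\mathbf x)$ be the least one in the support of $\pi(\cdot\mid\mathbf x)$. Then $\varphi$ is optimal, and $\varphi(\mathbf X)$ is a function of $(\mathbf Y^*,\mathbf Z)$.

Now $\mathbf T$ is a function of $(\mathbf T^+)^*$. By Lemma 1, $\varphi(\mathbf X)$ is therefore independent of $\mathbf T$ given $\mathbf Z$. The policy that samples from $P(\varphi(\mathbf X)\mid\mathbf Z)$ gives the same law of $(\mathbf T,D)$, so it is optimal. Fixing its noise gives a deterministic optimal policy that reads only $\mathbf Z$. Hence $R=0$.

**Completeness.** Let $W\in\mathbf T^+$ be d-connected to $\mathbf Y$. Share a value in $\mathbb Z_4$, and write $s=s^0+\zeta$. Define

$$(g(0),g(1),g(2),g(3))=(1,1,-1,-1),\qquad f(s)=\tfrac12\big(g(s)+g(s+1)\big).$$

Thus $f$ takes the values $1,0,-1,0$.

Give $A$ a special value $\star$ that its mechanism never produces.

- If $W\ne A$, let $A$ be constantly $0$. The payoff node $W$ holds $s$.
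- If $W=A$, let $A=s$, and copy $A$ along a directed path to a payoff node.

In both cases let $D\in\{\pm1\}$ and pay $f(s)D$, with $f(\star)=0$.

Copy the flag $\mathbf 1_{A=\star}$ along a directed path to $Y$. Let $Y$ store this flag and, in place of $s^0$, the value $s^0+\xi\mathbf 1_{A=\star}$. Here $\xi\in\{0,1\}$ is a fresh fair bit. If $Y$ is a source, the unobserved nodes after it copy this stored value.

The agent adds $\zeta$ to the stored value and obtains $\hat s$. Consider the policy that chooses $D$ with mean $f(\hat s)$ when the flag is off, and chooses $g(\hat s)$ when it is on. This policy is optimal. Interventions other than $\star$ do not affect it. Under $\star$, its mean given the factual $(\mathbf X,A)$ is $\mathbb E_\xi\, g(s+\xi)=f(s)$. So $F=0$.

Now take any policy, and fix its noise and the tips. The factual context is determined by $s$, and the context under $\star$ is determined by $s+\xi$. All pairs $(s,\xi)$ are possible. A policy that never responds must therefore make the same factual decision for all four values of $s$. Optimality requires $+1$ at $s=0$ and $-1$ at $s=2$. So $R>0$. ∎

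### A.3 Walks and clocks

Let $H$ be a finite bipartite graph with sides $0$ and $1$ and no isolated vertices. Let $\gamma$ colour its vertices with actions. For an integer $L\ge1$, define the lists

$$\Gamma(v)=\{\gamma(v'):\operatorname{dist}(v,v')\le L\}.$$

Let $\operatorname{cut}(H,\gamma,L)$ be the least fraction of bichromatic edges among colourings chosen from these lists.

**Lemma 5 (Clock).** *Let $0<\eta\le1/5$, $\lambda=\sqrt{\eta/(1-\eta)}$, $n\ge1$ and $L=36n$. Take independent variables:*

- *a uniform edge $E$ of $H$ and a fair bit $B$;*
- *an integer $J\in[-n,n]$ with $P(J=j)\propto\lambda^{|j|}$;*
- *a bit $N$ with $P(N=1)\in\{\eta,1-\eta\}$.*

*Let $A=B\oplus N$. The agent observes the endpoint $t$ of $E$ on side $A$, and the clock $\tau=J-1+(A\oplus B)$. Then some policy supported on $\Gamma(t)$ has $\Delta\le\lambda^n$, except at one clock value of probability at most $\lambda^n$.*

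*Proof.* The reflection $\tau\mapsto-1-\tau$ exchanges the two choices for $P(N=1)$, so take $P(N=1)=\eta$.

Factually $\tau=J-1+N$, and the variables $A,E,J,N$ are independent. Condition on $(t,\tau,A)$ and flip $A$. Then $t$ moves to a uniform neighbour. Independently, $\tau$ moves up if $N=0$ and down if $N=1$. This defines a Markov chain for the clock.

The lowest state $-n-1$ always moves up. For $-n\le i<n$, the odds of moving down from $i$ are

$$\frac{\eta\lambda^{|i|}}{(1-\eta)\lambda^{|i+1|}}\le\lambda.$$

The exceptional value is the top state $n$, whose probability is at most $P(J=n)\le\lambda^n$.

Let $\nu$ be the time the clock chain takes to reach $n$. From any state below $n$, one step multiplies the expectation of $\lambda^{(\tau-n)/2}\ge1$ by at most $\kappa=2\sqrt\lambda/(1+\lambda)$. The ratio $\kappa^{12}/\lambda=4^6\lambda^5/(1+\lambda)^{12}$ increases on $(0,1/2]$ and is below $1$ at $1/2$. Since $\lambda\le1/2$, we get $\kappa^{12}\le\lambda$. So from every starting state,

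$$P(\nu>L)\le\kappa^{L}\lambda^{-n-1/2}\le\lambda^n.$$

The policy samples $\nu$ starting from $\tau$. It then runs an independent simple random walk from $t$ for $\min(\nu,L)$ steps, and outputs the colour $\gamma$ of the final vertex. The output lies in $\Gamma(t)$.

For $\tau<n$, equation (2) and the Markov property show that flipping $A$ gives the same procedure with $\min(\nu,L+1)$ steps. The two outputs can be coupled to agree unless $\nu>L$. ∎

**Lemma 6 (Cuts).** *There is an absolute $c_0>0$ such that, for all $k\ge2$ and $L\ge1$, some $(H,\gamma)$ with at most $k$ colours has $\operatorname{cut}(H,\gamma,L)\ge c_0\min\{1,(\ln k)/L\}$.*

*Proof.* For $k<16$, take a path with $2L+1$ edges, and colour its two halves $-1$ and $+1$. The endpoints have lists $\{-1\}$ and $\{+1\}$, so the cut is $1/(2L+1)$.

For $k\ge16$, put $m=\lfloor\log_2k\rfloor$. Subdivide each edge of the cube $\{0,1\}^m$ into $\ell=\lceil8L/m\rceil$ edges. The result is bipartite. Colour each vertex by a nearest cube vertex.

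The list of a cube vertex lies within Hamming distance $L/\ell+1/2\le m/4$ of it. In any list colouring, each colour is therefore used on at most $\sum_{i\le m/4}\binom mi\le2^{0.82m}$ cube vertices.

A set of $s$ cube vertices spans at most $\frac12s\log_2s$ cube edges (Harper, 1964). So at least a fraction $0.18$ of the cube edges have differently coloured ends. Each of these contains a bichromatic edge of $H$, and the cut is at least $0.18/\ell$. ∎

### A.4 Logarithmic bound

*Proof of Theorem 2.*

**Upper bound.** Let $\pi$ be optimal and $\epsilon$-fair, and set $\beta=\ln(2k)/\ln(1/\epsilon)$. The claim is trivial unless $\beta<1$. Apply Lemma 3 to

$$h_d(\mathbf x)=(\pi(d\mid\mathbf x)+\epsilon)^\beta-\epsilon^\beta.$$

These weights have the same support as $\pi$, so every resulting policy is optimal.

Fix $a\ne b$, and put

$$g_d=\pi(d\mid\mathbf X_a)+\epsilon,\qquad g'_d=\pi(d\mid\mathbf X_b)+\epsilon,$$

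$$G=\sum_dg_d^\beta,\qquad G'=\sum_d(g'_d)^\beta,\qquad M=\sum_d\max(g_d,g'_d)^\beta.$$

We have $M\ge1$ and $k\epsilon^\beta=1/2$. Given the two contexts, the rounded decisions thus differ with probability at most

$$\frac{(M-G)+(M-G')}{M-1/2}\le2\ln\frac MG+2\ln\frac M{G'}. \tag{3}$$

Let $w_d=g_d^\beta/G$. Since $\max(g_d,g'_d)\le g_d+\pi(d\mid\mathbf X_b)$, concavity of $u\mapsto u^\beta$ gives

$$\frac MG\le\Phi^\beta,\qquad\text{where }\ \Phi=1+\sum_dw_d\frac{\pi(d\mid\mathbf X_b)}{g_d}.$$

On the event $A=a$, both $w$ and $g$ are functions of $\mathbf X$. By (2), $\mathbb E[\pi(d\mid\mathbf X_b)\mid\mathbf X,A]\le\pi(d\mid\mathbf X)+\Delta$. Therefore

$$\mathbb E[\mathbf 1_{A=a}\Phi]\le2+\mathbb E\Delta/\epsilon\le3.$$

Lemma 2 gives $\mathbb E\Phi\le3/\eta$. By Jensen's inequality, $\mathbb E\ln(M/G)\le\beta\ln(3/\eta)$.

The same argument applies with $a$ and $b$ exchanged, so (3) has expectation at most $4\beta\ln(3/\eta)$. Sum over the $q-1$ values $b\ne a$, and fix a rounding that does at least as well as the average. This proves the bound. Letting $\epsilon\to0$ gives the final claim of (a).

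**Lower bound.** Take $\lambda$ as in Lemma 5, $n=\lceil\ln(2/\epsilon)/\ln(1/\lambda)\rceil$ and $L=36n$. Take $(H,\gamma)$ from Lemma 6. Use the model of Lemma 5 with $P(N=1)=\eta$, and set

$$C=B,\qquad O=(t,\tau),\qquad U=\mathbf 1_{D\in\Gamma(t)}.$$

This model has $\eta$-overlap, and the policy of Lemma 5 is optimal.

One modification removes the exceptional clock value. With probability $1/2$, decided by its own noise, $O$ ignores its parents and outputs $(v,n)$, with $v$ drawn proportionally to degree. The decisions of these individuals do not depend on $A$. Given $A$ and any context with $\tau=n$, the odds that an individual is of the original kind are at most $2\lambda^n$. Hence $\Delta\le2\lambda^n\le\epsilon$ always.

Now take any policy with expected utility $1-\rho$. Fix all exogenous variables except $E$, for an individual of the original kind. Colour each vertex $v$ on side $a$ by the decision $D_a$ when $t_a=v$. The decision responds exactly when $E$ is bichromatic.

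Repairing the colours that violate their lists changes only edges with a violating endpoint. Averaging over the fixed variables and applying Lemma 2, we obtain

$$\operatorname{resp}(\pi)\ge\tfrac12\operatorname{cut}(H,\gamma,L)-\sum_{a}P\big(D_a\notin\Gamma(t_a)\big)\ge\tfrac12\operatorname{cut}(H,\gamma,L)-\frac\rho\eta.$$

Finally, $\ln(1/\lambda)\ge\frac13\ln(1/\eta)$, so $L=O(\max\{1,\ln(1/\epsilon)/\ln(1/\eta)\})$. Lemma 6 now gives (b). ∎

### A.5 Rate criterion

*Proof of Theorem 3.*

**Soundness, case 1.** The optimal action set depends only on $(\mathbf z,a)$, so write it as $S(\mathbf z,a)$. By Lemma 2, every optimal policy has $D_a\in S(\mathbf Z,a)$ for all $a$.

Call $\mathbf z$ *bad* if $\bigcap_aS(\mathbf z,a)$ is empty. Choosing a common action wherever one exists gives $R\le P(\mathbf Z\text{ bad})$.

At a bad value, the factual decision lies outside $S(\mathbf z,a)$ for some $a\ne A$. Given $(\mathbf X,A)$, one of these $q-1$ events has probability at least $1/(q-1)$, so $\Delta\ge1/(q-1)$. Hence $P(\mathbf Z\text{ bad})\le(q-1)F$.

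**Soundness, case 2.** Let $\pi$ be optimal and $\epsilon$-fair. For $a\ne b$, put $f_a=\pi(\cdot\mid\mathbf X_a)$ and $e_{ab}=\mathrm{TV}(\mathbb E[f_b\mid\mathbf X_a],f_a)$.

By Lemma 1, $\mathbf Y^*$ is independent of $A$ given $\mathbf Z$. So $e_{ab}\le\Delta$ on the event $A=a$. The entries of $f_a$ lie in $[0,1]$, and Lemma 2 gives

$$\mathbb E\|f_a-f_b\|_2^2=\mathbb E\langle f_a,f_a-f_b\rangle+\mathbb E\langle f_b,f_b-f_a\rangle\le\mathbb E[e_{ab}+e_{ba}]\le\epsilon/\eta.$$

Lemma 3 with $h=\pi$, followed by Cauchy–Schwarz, gives $R\le(q-1)\sqrt{k\epsilon/\eta}$.

**Soundness, case 3.** This is Theorem 2(a).

**Completeness.** Let $O\in\mathbf Y$ be requisite, let $\epsilon\le1/2$, and let $D\in\{\pm1\}$. We build the model in two layers. The first supplies a nearly fair policy. The second makes it optimal, while hardly changing the counterfactuals.

*Step 1: the first layer.* The attribute carries a bit $\alpha$, which is copied along a directed path to $O$. The noise of $O$ selects a uniform edge $E$ of the path $0,\dots,\ell$, and $O$ stores its endpoint $t$ of parity $\alpha$. Put $\sigma(0)=-1$, $\sigma(\ell)=1$, and $\sigma(t)=0$ otherwise.

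We need an $(\epsilon/2)$-fair policy for this layer whose mean $h$ equals $\sigma(t)$ whenever $\sigma(t)\ne0$.

In case 2, let $\alpha$ be a fair coin, $\ell=\lceil3/\sqrt\epsilon\rceil$, and $h=-\cos(\pi t/\ell)$. Flipping $\alpha$ moves $t$ to a uniform neighbour, where the mean of $h$ is $\cos(\pi/\ell)h$. The unfairness is at most $\pi^2/(4\ell^2)\le\epsilon/2$. (In this paragraph, $\pi$ is the constant.)

In case 3, let $n=\lceil\log_2(4/\epsilon)\rceil$ and $\ell=72n+1$. Share a bit between some $Y\in\mathbf Y$ and $A$. Neither endpoint is a source: $A$ has no children in $\mathcal G^\circ$, and $Y$ has no directed path to $A$. So $Y$ receives a bit $B$ and $A$ receives $B\oplus\zeta$. Neither node stores the bit it receives.

Set $\alpha=B\oplus\zeta\oplus N$, where $N$ is private noise with $P(N=1)=1/5$. Copy $\alpha$ to $Y$, which stores the clock $\tau=J-1+(\alpha\oplus B)$. Given the tips, this is the model of Lemma 5 with $\lambda=1/2$ and noise bit $\zeta\oplus N$. Observed copies of $\alpha$ reveal nothing beyond $t$. Apply that lemma to the two-coloured path from Lemma 6. The resulting policy has the required endpoint values, and its unfairness is at most $2^{1-n}\le\epsilon/2$.

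*Step 2: a tree from $O$ to the payoff.* Take a path witnessing that $O$ is requisite. Let $Q$ be its first node that descends from $D$, and let $T$ be the preceding node.

We have $Q\ne D$. Otherwise $D$ would be a collider, and the next node would be an observed non-collider. From $Q$ onward the path is directed, because no collider there could be active. Hence $T\in\mathbf T$. The part from $O$ to $T$ is $\mathbf X$-open, and $T$ is unobserved unless $T=O$.

If $T=O$, pay $\sigma(t)D$, set $\omega=1$, and go to Step 4. Otherwise apply Lemma 4 with $\mathbf K=\mathbf X$, among the non-descendants of $D$. This gives a tree $\mathcal T$ in which $O$ and $T$ are leaves. Its observed nodes are $O$ and the tips.

*Step 3: the second layer.* Give each $V\in\mathcal T$ a sign $b_V$, a fresh uniform sign $r_V$, and an independent switch that is on with probability $\delta=\epsilon/(2|\mathcal T|)$.

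Define coefficients $c_V=1$, with one exception. At the head of the tree edge incident to $O$, let $c_V=\sigma(t)b_A$ if $A$ is a tip, and $c_V=\sigma(t)$ otherwise. If $A$ is a tip, also copy $b_A$ along a directed path to $O$. This reveals nothing new, since $A$ is then observed. The exceptional node is $O$ or a child of $O$, so it can compute its coefficient.

Set $b_V=r_V$, unless $V$ has tree parents, its switch is on, and $c_V\ne0$. In that event set $b_V=c_V\prod_{W\to V}b_W$, with the product over tree parents. Pay $b_TD$.

The attribute is now $\alpha$ or $(\alpha,b_A)$. Each of its values has conditional probability at least $(1-\delta)/10\ge1/12$, so overlap holds.

Given the first layer, the signs have the law

$$2^{-|\mathcal T|}\prod_{V\text{ not a source}}\Big(1+\delta\,c_V\,b_V\prod_{W\to V}b_W\Big).$$

Multiply this by $b_T$, expand the product, and sum over the unobserved signs. In a given term, call an edge *selected* if its head contributes its $\delta$-factor. The term survives only if every unobserved sign has even exponent.

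At $T$, this forces the single incident edge to be selected. At every other unobserved node, it forces all incident edges to be selected together or not at all. The two edges into an observed collider are also selected together. Since the tree is connected, only the term that selects every edge survives. It follows that $\mathbb E[b_T\mid\mathbf X]$ has the sign of $\sigma(t)\omega$, where

$$\omega=b_O\prod_{V\text{ a tip},\ V\ne A}b_V.$$

*Step 4: bounding $F$.* A policy is optimal exactly when it chooses $\sigma(t)\omega$ in every context of positive probability with $\sigma(t)\ne0$. So the policy with mean $h\omega$ is optimal.

The factual signs depend only on $t$ and on second-layer noise. Conditioning on them therefore does not change the counterfactual mean of $h$. Also, if no switch is on, no intervention on $A$ changes $\omega$. Some switch is on with probability at most $\epsilon/2$, so $F\le\epsilon/2+\epsilon/2=\epsilon$.

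*Step 5: bounding $R$.* Take any optimal policy. Fix all exogenous variables except $E$, with no switch on. Consider the two interventions that set $\alpha$ to $0$ or $1$, keeping $b_A=r_A$ if that coordinate exists. Colour each vertex $v$ by the decision made when $\alpha$ is set to the parity of $v$ and $t=v$.

By Lemma 2, these contexts have positive probability. So vertices $0$ and $\ell$ have colours $-\omega$ and $\omega$, and at least one of the $\ell$ edges is bichromatic. Hence

$$R\ge\frac{1-\epsilon/2}{\ell}.$$

This is $\Omega(\sqrt\epsilon)$ in case 2 and $\Omega(1/\log(1/\epsilon))$ in case 3. ∎
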